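\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Khinchin criterion for equilibrium retrieval\\ in the majority game and the Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The majority game with two strategies per agent, which contains the Hopfield model, is studied for i.i.d.\ pairs of centred actions with equal finite variances. We prove that it has an equilibrium retrieval phase, at some positive load and positive temperature, if and only if some linear combination of pattern entries has a larger mean absolute value than a Gaussian of the same variance. Otherwise its free energy is that of the Gaussian model at every load and temperature. Replica symmetry is not assumed. The main tool is a new property of the Ising Parisi recursion: its solution is always a mixture of zero temperature replica symmetric ones. For binary actions at zero temperature we also find the asymptotic form of the equilibrium phase boundary near its end point, and the number and size of the crowds inside it.
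\end{abstract}

\section{Introduction}

Agents who profit from acting alike may form a crowd: a finite fraction of them, in excess of chance, take the same action on the same resource. The majority game of Koz{\l}owski and Marsili \cite{KM} is a model of this effect for heterogeneous agents. Its energy is that of a Hopfield model in a random field, and a crowd is a retrieved pattern.

A replica symmetric calculation with one retrieved pattern led those authors to an unexpected conclusion. If the two binary strategies of an agent agree with probability $g>2/3$, retrieval disappears, however small the load $\alpha$ is. Below $2/3$ it survives up to a load of order $(2/3-g)^4$. So the very existence of crowds depends on the law from which the strategies are drawn. It is natural to ask which property of that law is responsible. For neural networks, this is the question of which pattern distributions give the Hebb rule a retrieval phase at extensive load.

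Particular families of laws have been studied within replica symmetry \cite{AGS,BGST}, and patterns with blank entries are known to favour the retrieval of several patterns at once \cite{multi}. Rigorous results for all loads and temperatures are recent. Camilli, Contucci and Mingione \cite{CCM} announced a formula for the free energy with Gaussian patterns, where rotation invariance forbids retrieval. For $\pm1$ patterns, Barra and Durante \cite{BD} proved that the limit exists. Ali et al.\ \cite{Ali} identified it and showed that it differs from the Gaussian one at small load and low temperature. These results do not say which other laws behave in which way. The obstacle is that a retrieval state competes with a spin glass state, for which replica symmetry fails.

Here we answer the question for equilibrium states and all centred laws of finite variance. The answer is decided by one number, the best constant in a Khinchin inequality. The proof does not require solving the spin glass. We show that, for any scheme of replica symmetry breaking, the response of one agent to a field is a mixture of error functions. This strengthens the concavity of the Parisi solution in the squared field, used in \cite{Ali,Lop}, to a sign condition on derivatives of all orders.

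For the binary game the criterion returns the value $2/3$. Near that point we solve the zero temperature model to leading order. The exponent $4$ of \cite{KM} holds for the equilibrium boundary, but the picture of a single crowd does not: the number of crowds diverges like $(2/3-g)^{-1}$.

The paper is organised as follows. Section 2 defines the model and section 3 states the results on its phase diagram. Section 4 develops the cavity argument and proves the criterion. Section 5 computes the phase boundary and the number of crowds in the binary game. We end with a discussion.

\section{The definition of the model}

There are $N$ agents and $p$ resources, with $p/N\to\alpha\in(0,\infty)$. Agent $i$ chooses a strategy $s_i=\pm1$ and takes the action $a^\mu_{is_i}=\omega_i^\mu+s_i\xi_i^\mu$ on resource $\mu$. The pairs $(\omega_i^\mu,\xi_i^\mu)$ are independent copies of a pair $(\omega,\xi)$ with
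\begin{equation}\label{law}
\E\omega=\E\xi=\E\omega\xi=0,\qquad v=\E\xi^2\in(0,\infty),\qquad \tau^2=\E\omega^2<\infty .
\end{equation}
In other words, the two actions are centred, have the same finite variance and are not identical. The Hopfield model is the case $\omega=0$.

Write $\omega_i,\xi_i\in\R^p$ for the vectors of agent $i$. The cumulative action per agent and the potential are
\[
m(s)=\frac1N\sum_{i=1}^N(\omega_i+s_i\xi_i),\qquad U(s)=\frac12|m(s)|^2 .
\]
Up to a constant, the hamiltonian of \cite{KM} is $-N^2U/p$. The maximisers of $U$ are Nash equilibria and stationary states of the learning dynamics of \cite{KM}. For a set $B$ of states and $\beta\in(0,\infty]$ put
\[
f_N(B)=\frac1{\beta N}\log\sum_{s\in B}e^{\beta NU(s)},\qquad f_N=f_N(\{-1,1\}^N),
\]
with $f_N(B)=\max_BU$ when $\beta=\infty$. We call $f_N$ the free energy.

We say that \emph{typical states} have a property if, for some $c>0$, the set $B$ of states without it satisfies $\PP(f_N(B)\le f_N-c)\to1$. For finite $\beta$ this means that $B$ has exponentially small Gibbs weight. For $\beta=\infty$ it means that every state with $U>\max U-c$ has the property. The game is \emph{crowded}, or in the retrieval phase, if typical states satisfy $|m|_\infty\ge\eps$ for some $\eps>0$. It is \emph{crowd-free} if, for each $\eps>0$, typical states satisfy $|m|_\infty\le\eps$.

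The \emph{Gaussian game} has independent $\omega\sim\mathcal N(0,\tau^2)$ and $\xi\sim\mathcal N(0,v)$. For a square integrable random variable $h$, let $h_i$ be independent copies, independent of the strategies. In the Gaussian game define
\[
F_N(h)=\frac1{\beta N}\E\log\sum_s\exp\beta\Big(NU(s)+\sum_ih_is_i\Big).
\]

Throughout, $Z$ is a standard Gaussian independent of everything else. For a vector $b$ of any finite length, $b\cdot\xi=\sum_\mu b_\mu\xi^\mu$ is formed from independent copies of $\xi$. The Wasserstein distances are denoted by $W_1$ and $W_2$.

\subsection{Binary case}

The game of \cite{KM} has $(\omega,\xi)=(\pm1,0)$ with probability $g$ and $(0,\pm1)$ with probability $1-g$, with uniform signs. Thus $\tau^2=g$ and $v=1-g$.

\section{Phase diagram}

Define
\[
K=\sup_{|b|=1}\E|b\cdot\xi|,\qquad \rho=\E|\sqrt vZ|=\sqrt{2v/\pi}.
\]
Adding many small coordinates to $b$ and using the central limit theorem gives
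\begin{equation}\label{K}
\E|b\cdot\xi+r\sqrt vZ|\le K\sqrt{|b|^2+r^2}.
\end{equation}
In particular $K\ge\rho$.

\begin{theorem}\label{main}
Assume (\ref{law}).

(a) If $K=\rho$, then $f_N-F_N(0)\to0$ in probability for every $\alpha>0$ and $\beta\le\infty$. The game is crowd-free for every $\alpha>0$ and $\beta<\infty$, and also at $\beta=\infty$ if $\tau>0$.

(b) If $K>\rho$, then the game is crowded whenever
\begin{equation}\label{region}
\big(\rho+\sqrt\alpha(\tau+\sqrt v)\big)^2+\frac{2\log2}\beta<K^2 .
\end{equation}
In this region $\PP(f_N\ge F_N(0)+c)\to1$ for some $c>0$.
\end{theorem}

The substance of the theorem is part (a). For $\pm1$ patterns, the separation of free energies in (b) is in \cite[Proposition 1.6]{Ali}.

The criterion can often be checked with the formula used by Haagerup \cite{Haa},
\begin{equation}\label{fourier}
\E|X|=\frac2\pi\int_0^\infty\frac{1-\E\cos(xX)}{x^2}\,dx .
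\end{equation}
It shows that $K=\rho$ if $\xi$ is symmetric and $\E\cos(x\xi)\ge e^{-vx^2/2}$ for all $x$. This covers Gaussian scale mixtures and symmetric infinitely divisible laws of finite variance. On the other side, $K>\rho$ if $\E\xi^4<3v^2$, because Taylor's formula gives
\[
\E|t\xi+Z|-\sqrt{2(1+vt^2)/\pi}=\sqrt{2/\pi}\,(3v^2-\E\xi^4)\,t^4/24+o(t^4).
\]
The kurtosis is not the criterion, however. For a centred Bernoulli variable with parameter $q\to0$, the kurtosis diverges. Yet $\lfloor1/(2q)\rfloor$ equal coefficients and the Poisson limit give $\liminf K/\sqrt v\ge\sqrt{2/e}>\sqrt{2/\pi}$.

In the binary case, $\E\xi^4<3v^2$ means $g<2/3$. For $g>1/2$ put
\begin{equation}\label{L}
L(x)=\log(g+v\cos x)+\frac{vx^2}2,\qquad L'(x)=v\Big(x-\frac{\sin x}{g+v\cos x}\Big).
\end{equation}
At $g=2/3$ the last bracket has derivative $(1-\cos x)^2/(2+\cos x)^2$, so it is positive for $x>0$ (the Cusa--Huygens inequality). Increasing $g$ increases the denominator. Hence $L(x)>0$ for $x\ne0$ and $g\ge2/3$, and $K=\rho$ exactly when $g\ge2/3$.

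To describe the end of the retrieval phase, put
\[
\delta=\frac23-g,\qquad\kappa=\frac{45}{16}\delta^2,\qquad m_*=\sqrt{\frac{5\delta}\pi},
\]
\[
n(y)=\frac2{15}\Big[\sqrt{1-y^2}-y(\pi+\arccos y)\Big].
\]
The function $n$ decreases on $[0,1]$ and vanishes at $y_c=0.2172\ldots$

\begin{theorem}\label{tip}
Consider the binary game at $\beta=\infty$. Let $\delta\downarrow0$ and let $\alpha=\alpha(\delta)>0$ satisfy $\alpha/\kappa^2\to y\in[0,\infty]$. The limit $N\to\infty$ is taken first.

(a) For all small $\delta$, the game is crowded if $y<y_c$ and crowd-free if $y>y_c$. In this sense the equilibrium phase boundary is
\[
\alpha_c(g)\sim\frac{2025}{256}\,y_c\Big(\frac23-g\Big)^4\approx1.718\Big(\frac23-g\Big)^4 .
\]

(b) Let $0<y<y_c$ and $0<\eps<1$. For all small $\delta$, in typical states both numbers
\[
\#\{\mu:|m^\mu|\ge\eps m_*\},\qquad\#\{\mu:\big||m^\mu|-m_*\big|\le\eps m_*\}
\]
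lie within $\eps/\delta$ of $n(y)/\delta$.
\end{theorem}

The line computed in \cite{KM} marks the appearance of a retrieval solution, possibly metastable. The line above marks where crowds dominate, so the two prefactors are not directly comparable.

\section{Cavity approach to thermodynamics}

We start with standard bounds on
\[
M=\max_s|m(s)|=\frac1N\max_{|u|=1}\sum_i\big(\omega_i\cdot u+|\xi_i\cdot u|\big).
\]
Symmetrisation and contraction \cite{LT} give, for any centred law,
\begin{equation}\label{M}
\E M\le\sqrt v+\sqrt{p/N}\,(\tau+2\sqrt v).
\end{equation}
For sub-Gaussian entries, $M$ has bounded moments and exceeds a suitable constant with exponentially small probability. In the Gaussian game $M$ concentrates, and the Chevet--Gordon inequality gives
\begin{equation}\label{R}
\limsup_N\E M\le R_\tau:=\rho+\sqrt\alpha(\tau+\sqrt v).
\end{equation}

The function $F_N(h)$ is $1$-Lipschitz in the law of $h$ for $W_1$. It is locally Lipschitz in $(\tau,\sqrt v,1/\beta)$, uniformly in $N$ and $h$. Every sequence of sizes therefore has a subsequence along which all these quantities converge. We work along an arbitrary such subsequence and write $F(h)$, or $F_\tau(h)$, for the limit. No constant will depend on the subsequence, so the theorems follow for the full sequence.

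\subsection{The Parisi recursion}

A step of the Parisi recursion is
\[
T_{\zeta,t}\Phi(x)=\frac1\zeta\log\E e^{\zeta\Phi(x+\sqrt tZ)},\qquad\zeta,t\ge0,
\]
where $T_{0,t}=P_t$ is the heat semigroup.

\begin{theorem}\label{mix}
Let $\Phi$ be obtained from $\log\cosh$ by finitely many steps $T_{\zeta,t}$. There is a random variable $V>0$, independent of $Z$, such that
\begin{equation}\label{mixture}
\Phi(x)-\Phi(0)=\E\big(|x+\sqrt VZ|-|\sqrt VZ|\big),\qquad x\in\R .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the class of functions $w(x)=\E\sgn(x+\sqrt VZ)$ with $V>0$. We must show that $\Phi'\in\mathcal G$.

Recall that $k$ is completely monotone (CM) if $(-1)^jk^{(j)}\ge0$ on $(0,\infty)$ for all $j\ge0$. Positive mixtures, products and pointwise limits of CM functions are CM. So is $k\circ B$, if $k$ and $B'$ are CM and $B>0$. By Bernstein's theorem, CM functions are the Laplace transforms of positive measures \cite[XIII.4]{Fel}. Hence a continuous odd function $w$ with $w(\infty)=1$ is in $\mathcal G$ if and only if $w'(\sqrt r)$ is CM in $r$.

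The class $\mathcal G$ has four properties.

(i) It contains $\tanh$, since $\cosh^{-2}\sqrt r=\prod_{j\ge1}\big(1+r/((j-\frac12)\pi)^2\big)^{-2}$.

(ii) It is preserved by $P_t$, which replaces $V$ by $V+t$.

(iii) It is closed under uniform limits. Indeed $\sqrt{V_j}Z$ then converges to a law without atoms. So the $V_j$ are tight, and their limit points have no atom at zero.

(iv) For $c\ge0$ it is preserved by $S_cw(x)=w(x+cw(x))$. To see this, put $k(r)=w'(\sqrt r)$ and $B(r)=(\sqrt r+cw(\sqrt r))^2$. Since $w(\sqrt r)/\sqrt r=\int_0^1k(z^2r)\,dz$, the function
\[
B'(r)=\Big(1+c\int_0^1k(z^2r)\,dz\Big)\big(1+ck(r)\big)
\]
is CM. Therefore $(S_cw)'(\sqrt r)=k(B(r))(1+ck(r))$ is CM.

Now suppose that $w_0=\Phi'\in\mathcal G$ has bounded derivatives of all orders, and put $w_t=(T_{\zeta,t}\Phi)'$. The $x$-derivatives of $w_t$ are polynomials in tilted averages of those of $w_0$, so they are bounded too. Moreover $w_t$ solves the Burgers equation $\partial_tw=\frac12w''+\zeta ww'$. Taylor's formula gives, in the supremum norm,
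\[
\|w_{t+\eps}-P_\eps S_{\zeta\eps}w_t\|\le C\eps^2 .
\]
For any $w\in\mathcal G$ we also have
\[
\|S_{\zeta\eps}w-S_{\zeta\eps}w_t\|\le(1+\zeta\eps\|w_t'\|)\,\|w-w_t\| .
\]
As $P_\eps$ is a contraction, it follows that $\|(P_{t/j}S_{\zeta t/j})^jw_0-w_t\|=O(1/j)$. By (ii)--(iv), $w_t\in\mathcal G$. Induction from (i) completes the proof.
\end{proof}

\subsection{Comparison of random fields}

Write $h\preceq h'$ if $\E|h+\sigma Z|\le\E|h'+\sigma Z|$ for every $\sigma\ge0$. This relation is invariant under a common rescaling of $h$ and $h'$. By Theorem \ref{mix} it implies
\begin{equation}\label{order}
\E\Phi(\beta h)\le\E\Phi(\beta h')
\end{equation}
for every $\Phi$ produced by the Parisi recursion.

\begin{lemma}\label{compare}
If $h\preceq h'$, then $F(h)\le F(h')$ for all $\alpha$, $\tau$ and $\beta\le\infty$.
\end{lemma}

We use three facts from Panchenko's book \cite{Pan}. They concern a random Gibbs measure $\langle\cdot\rangle$ on the unit sphere and the overlaps $u^l\cdot u^{l'}$ of independent samples from it.

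\begin{itemize}
\item[(P1)] Add to the hamiltonian the term $N^{1/3}\sum_{k\ge1}2^{-k}\theta_kg_k(u)$, where the $g_k$ are independent Gaussian fields with covariances $(u\cdot u')^k$. This changes the mean log-partition function by $o(N)$. Suppose that the log-partition function has variance $O(N)$, uniformly in $\theta_k\in[0,3]$. Then the errors in the Ghirlanda--Guerra identities tend to zero on average over independent $\theta_k$ uniform on $[1,2]$ \cite[section 3.2]{Pan}. The proof there is written for the cube, but needs only a constant self-overlap.

\item[(P2)] Off the diagonal, a limiting overlap array which satisfies these identities is a limit in law of overlap arrays of finite Ruelle cascades \cite[section 2.4]{Pan}.

\item[(P3)] Let $z,z'$ be independent Gaussian fields with covariances proportional to the overlap. Then $\E\log\langle e^{z'(u)}\cosh(z(u)+x)\rangle$ is a continuous functional of the law of the overlap array, by the proof of \cite[Theorem 1.3]{Pan}. On a finite cascade it is given by the Parisi recursion applied to $z'+\log\cosh(z+x)$ \cite[section 2.3]{Pan}.
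\end{itemize}

\begin{proof}[Proof of Lemma \ref{compare}]
By continuity we may take $\beta<\infty$. If $w\sim\mathcal N(0,I_p/(\beta N))$, then $e^{\beta NU}=\E_we^{\beta Nw\cdot m}$. Sum over $s$ and write $w=ru$ with $|u|=1$. Define
\[
\mathcal P_N(r,h)=\frac1N\E\log\int\prod_i2e^{\beta r\omega_i\cdot u}\cosh\beta(r\xi_i\cdot u+h_i)\,du,
\]
where $du$ is the uniform probability measure. Before taking the expectation, this quantity is $\beta M$-Lipschitz in $r$. Its variance is $O(1/N)$, by the Gaussian Poincar\'e and Efron--Stein inequalities. Laplace's method therefore gives
\[
\beta F_N(h)=\sup_r\{\mathcal P_N(r,h)-I(r)\}+o(1).
\]
Here $I$ is the rate function of $|w|$, and $r$ can be restricted to a fixed compact set. It suffices to show that $\limsup_N[\mathcal P_N(r,h)-\mathcal P_N(r,h')]\le0$ for each $r$.

Add the perturbation (P1), and change the fields from $h$ to $h'$ one agent at a time. At step $j$ the mean log-partition function increases by
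\[
D_j=\E\Phi_j(\beta h')-\E\Phi_j(\beta h),\qquad
\Phi_j(x)=\E\log\big\langle e^{\beta r\omega_j\cdot u}\cosh(\beta r\xi_j\cdot u+x)\big\rangle_j ,
\]
where $\langle\cdot\rangle_j$ omits agent $j$. The functions $\Phi_j$ are $1$-Lipschitz, so the $D_j$ are uniformly bounded.

Suppose that the claim fails. Along a subsequence there are then indices $j_N$ with $\E_\theta D_{j_N}\le-c<0$. So $D_{j_N}\le-c/2$ on a set of $\theta$ whose probability is bounded below. By (P1) we can choose $\theta=\theta(N)$ in this set so that the Ghirlanda--Guerra identities hold in the limit for $\langle\cdot\rangle_{j_N}$. Pass to a further subsequence along which the overlap array converges.

In (P3) the fields $z'$ and $z$ are independent, so the recursion splits into a sum and $z'$ contributes a constant. The gap between the largest overlap of a cascade and the self-overlap $1$ is one more step, with $\zeta=1$. By (P2) and (P3), $\Phi_{j_N}-\Phi_{j_N}(0)$ thus converges to a pointwise limit of functions of the form (\ref{mixture}). Dominated convergence and (\ref{order}) give $\lim D_{j_N}\ge0$, a contradiction.
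\end{proof}

\subsection{Gaussian fields}

A crowd on a Gaussian resource acts on the agents as a Gaussian field. Its free energy is described by
\[
G(t)=F(t\sqrt vZ)-t^2/2 .
\]
The random field $\Omega=\sum_i\omega_i$ of the majority game gives an exact way to measure the cost of such a crowd.

\begin{lemma}\label{rotate}
Put $\tau(\lambda)^2=\tau^2+\lambda^2/\alpha$. Then
\begin{equation}\label{legendre}
F_{\tau(\lambda)}(0)=\sup_{t\in\R}\{G(t)+\lambda t\}.
\end{equation}
In particular $G\le F(0)$. If $\beta<\infty$ or $\tau>0$, there is $c_0>0$ such that
\begin{equation}\label{cost}
G(t)\le F(0)-c_0t^2/2 .
\end{equation}
For $\tau>0$ one can take $c_0=\tau\sqrt\alpha/R_\tau$.
\end{lemma}

\begin{proof}
First, removing one resource changes $F_N(h)$ by $O(1/p)$. Indeed, by Jensen's inequality and exchangeability, the loss is at most $\E\langle(m^p)^2\rangle/2\le\E M^2/(2p)$.

Add a resource $0$ with Gaussian entries $\xi_i^0$ and with $\Omega^0=\lambda N$. By rotation invariance, the mean free energy given the vector $(\Omega^0,\Omega)$ depends only on its length, which is $N\sqrt\alpha\,\tau(\lambda)+o(N)$. So the free energy tends to $F_{\tau(\lambda)}(0)$. On the other hand,
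\[
\frac{(m^0)^2}2=\max_t\Big\{\lambda t+\frac tN\sum_i\xi_i^0s_i-\frac{t^2}2\Big\}.
\]
Up to an arbitrarily small error, $t$ can be restricted to a finite grid. The free energy at each grid point concentrates. This proves (\ref{legendre}).

Differentiation in $\tau$ and Gaussian integration by parts give respectively, up to $o(1)$,
\[
\frac{\partial F_N}{\partial\tau}\le\sqrt\alpha R_\tau,\qquad
\frac{\partial F_N}{\partial\tau^2}\le\frac{\alpha+\beta R_\tau^2}2 .
\]
Since $R_\tau/\tau$ decreases, the first bound gives $F_{\tau(\lambda)}(0)-F_\tau(0)\le\lambda^2/(2c_0)$ with the stated $c_0$. If $\tau=0$ and $\beta<\infty$, use the second bound on $[0,1]$ and the first beyond it. This gives the same inequality with some $c_0>0$. Taking $\lambda=c_0t$ in (\ref{legendre}) proves (\ref{cost}).
\end{proof}

\subsection{Free energy of the crowds}

For a finite vector $b$ of crowd sizes, define
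\[
\Psi(b)=F(b\cdot\xi)-|b|^2/2,\qquad\Psi^*=\sup_b\Psi(b).
\]
All near-maximisers lie in a fixed ball, because
\begin{equation}\label{ball}
\Psi(b)\le F(0)+\sqrt v\,|b|-|b|^2/2 .
\end{equation}
The next lemma keeps finitely many patterns and makes the others Gaussian. This reduction is due to \cite{BD,Ali} for the free energy of the $\pm1$ Hopfield model. We need it for general laws, with the field $\Omega$, and with information on the states.

\begin{lemma}\label{reduce}
We have $f_N\to\Psi^*$ in probability. Let $B_\eps$ be the set of states $s$ for which no $b\in\R^p$ satisfies both $|b-m(s)|_\infty\le\eps$ and $\Psi(b)\ge\Psi^*-\eps$. Then $f_N(B_\eps)\le\Psi^*-\eps+o(1)$ in probability.
\end{lemma}

\begin{proof}
Assume first that the law is bounded and $\beta<\infty$. Fix $0<\nu<\min(\eps,1)$. Choose an even function $\psi$ equal to $x^2/2$ on $[-\nu,\nu]$, with $0\le\psi''\le1$, $|\psi'|\le2\nu$ and $\psi'''$ bounded. For a set $I$ of $k$ resources and $b\in\R^I$, put
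\[
U_{I,b}=\sum_{\mu\in I}b_\mu m^\mu-\frac{|b|^2}2+\sum_{\mu\notin I}\psi(m^\mu)\le U .
\]
Let $X_{I,b}$ be the free energy with $U_{I,b}$ in place of $U$. We claim that, for fixed $k$ and $b$,
\begin{equation}\label{univ}
|\E X_{I,b}-\Psi(b)|\le C\nu+o(1),
\end{equation}
where $C$ does not depend on $\nu$, $k$ or $b$.

The resources in $I$ produce the field $b\cdot\xi$, and a term of mean zero which does not depend on $s$. Replace each pair $(\omega_i^\mu,\xi_i^\mu)$ with $\mu\notin I$ by a Gaussian pair, independently with probability $t$. The $t$-derivative of the mean log-partition function is the sum over $(i,\mu)$ of the effects of one replacement. Expand each effect around the value $(0,0)$ of that pair. The first two moments agree, and the third derivatives are bounded by
\[
C\big\langle|\psi'(m^\mu)|^3+|\psi'(m^\mu)|/N\big\rangle+O(N^{-2})
\le C\nu\big(\langle(m^\mu)^2\rangle+1/N\big)+O(N^{-2}).
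\]
Moving the pair by $z$ changes the Gibbs weights by a factor at most $e^{C|z|}$, and $m^\mu$ by at most $2|z|/N$. So the expected remainder obeys the same bound with the interpolating average $\E\langle\cdot\rangle_t$. Summing, and using $\E\langle|m|^2\rangle_t\le C$, we find that the replacement costs at most $C\nu+o(1)$.

In the Gaussian game, $m$ is rotation invariant under $\E\langle\cdot\rangle$, so $\E\langle\sum_\mu(m^\mu)^4\rangle=O(1/p)$. Since $0\le x^2/2-\psi(x)\le x^4/(2\nu^2)$, Jensen's inequality shows that restoring $x^2/2$ costs $o(1)$. This proves (\ref{univ}).

Choose $R$ such that $\PP(M>R)$ is exponentially small. The function $X_{I,b}$ is convex in the entries, and its gradient is $O(N^{-1/2})$ on $\{M\le R\}$. The supremum of its tangent planes over that set is a convex Lipschitz function which agrees with it there. Talagrand's convex concentration inequality \cite{Tal} then shows that fixed deviations of $X_{I,b}$ from its mean have exponentially small probability. In particular $f_N\ge X_{I,b}\ge\Psi(b)-C\nu-o(1)$.

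For the upper bounds, take $k=\lceil R^2/\nu^2\rceil$ and a finite $\nu$-net of the ball of radius $R$ in $\R^k$. On $\{M\le R\}$, every state has a label $(I,b)$ such that $|m^\mu|\le\nu$ outside $I$, and $b$ is a net point within distance $\nu$ of $(m^\mu)_{\mu\in I}$. For this label,
\[
U\le U_{I,b}+\nu^2/2,\qquad|b-m|_\infty\le\nu,
\]
where $b$ is extended by zeros. There are polynomially many labels, so a union bound gives $f_N\le\Psi^*+C\nu+o(1)$. The labels of states in $B_\eps$ have $\Psi(b)<\Psi^*-\eps$, so $f_N(B_\eps)\le\Psi^*-\eps+C\nu+o(1)$. Now let $\nu\to0$.

The case $\beta=\infty$ follows, since all free energies change by at most $\beta^{-1}\log2$. For an unbounded law, truncate and centre $\xi$. Then truncate and centre $\omega$, and subtract its projection on the new $\xi$. This gives bounded laws which satisfy (\ref{law}) and converge to the given one in $L^2$. By (\ref{M}) applied to the difference, the changes in $m(s)$ and $U(s)$ are small in probability, uniformly in $s$ and $N$. The changes in $\Psi$ are uniformly small on balls. By (\ref{ball}), both assertions pass to the limit.
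\end{proof}

\subsection{Proof of Theorem \ref{main}}

(a) If $K=\rho$, then (\ref{K}) says precisely that $b\cdot\xi\preceq|b|\sqrt vZ$. Lemmas \ref{compare} and \ref{rotate} give
\[
\Psi(b)\le G(|b|)\le F(0)=\Psi(0).
\]
So $f_N\to F(0)$ by Lemma \ref{reduce}. If $\beta<\infty$ or $\tau>0$, then by (\ref{cost}) every $\eps$-maximiser of $\Psi$ has $|b|^2\le2\eps/c_0$. Typical states therefore satisfy $|m|_\infty\le\eps+\sqrt{2\eps/c_0}$, for each $\eps>0$.

(b) Since $U\ge0$, we have $F(h)\ge\E|h|$, and so $\Psi^*\ge K^2/2$. By (\ref{R}), $F(0)\le R_\tau^2/2+\beta^{-1}\log2$. Under (\ref{region}) there is thus a positive gap between $\Psi^*$ and $F(0)$. If $|b|$ is bounded and $|b|_\infty\to0$, the central limit theorem gives $W_1(b\cdot\xi,|b|\sqrt vZ)\to0$. Then $\Psi(b)\le G(|b|)+o(1)\le F(0)+o(1)$. Hence $|b|_\infty$ is bounded below on near-maximisers, and Lemma \ref{reduce} concludes the proof. \qed

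\section{Number of crowds}

In this section the game is binary, $\beta=\infty$ and $\delta\downarrow0$. The symbols $o$ and $O$ refer to this limit, taken after $N\to\infty$. We have
\[
v=\tfrac13+\delta,\qquad\rho^2\to\rho_0^2=\frac2{3\pi},\qquad\frac{g}{\rho^2}\to\pi .
\]
A crowd gains because $\xi$ is not Gaussian, and it pays the cost described by $G$. We compute both to order $\delta^2$.

\subsection{The gain}

With $L$ as in (\ref{L}), define
\[
J(x)=-\frac2{vx^2}\,\E\frac{L(xZ)}{Z^2},\qquad J(0)=0 .
\]

\begin{lemma}\label{gain}
(i) Uniformly for $|x|\le2$, $J(x)\le(1+o(1))\kappa$. For $x=x(\delta)$ in this range, $J(x)/\kappa\to1$ if and only if $x^2/\delta\to45/2$. For fixed $\eps>0$ and small $\delta$, $J(x)\le-c_\eps<0$ when $\eps\le|x|\le2$.

(ii) Let $r\ge0$, $\ell^2=|b|^2+r^2>0$ and $S=\sum_\mu b_\mu^2J\big(b_\mu/(\sqrt v\ell)\big)$. Then
\begin{equation}\label{gainbound}
\E|b\cdot\xi+r\sqrt vZ|\le\rho\ell+\frac{\rho S}{2\ell}.
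\end{equation}
Equality holds up to $O(\delta^4)$ if $r$ and $\ell$ stay in a compact subset of $(0,\infty)$ and $|b|_\infty^2=O(\delta)$.
\end{lemma}

\begin{proof}
(i) The fourth and sixth cumulants of $\xi$ are $v-3v^2$ and $v-15v^2+30v^3$. Since also $|L(x)|\le Cx^2$, we have for all real $x$
\[
L(x)=-\frac{\delta x^4}{24}+\frac{x^6}{3240}+O(\delta^2x^4+\delta x^6+x^8).
\]
Consequently
\[
J(x)=\kappa-\frac{(x^2-45\delta/2)^2}{180}+O(\delta^2x^2+\delta x^4+x^6).
\]
This proves the assertions for $x^2=O(\delta)$. It also gives $J\le0$ for $C\delta\le x^2\le1/C$, if $C$ is large. Away from zero, $J$ converges uniformly to its value at $\delta=0$. That value is negative, because $L>0$ there.

(ii) Put $\Lambda(x)=\sum_\mu L(b_\mu x/(\sqrt v\ell))$. The variable $(b\cdot\xi+r\sqrt vZ)/(\sqrt v\ell)$ has characteristic function $e^{-x^2/2+\Lambda(x)}$. Inserting $e^\Lambda\ge1+\Lambda$ in (\ref{fourier}) gives (\ref{gainbound}). The characteristic function is at most $e^{-r^2x^2/(2\ell^2)}$, so
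\[
0\le e^{-x^2/2}(e^\Lambda-1-\Lambda)\le\tfrac12\Lambda^2e^{-r^2x^2/(2\ell^2)} .
\]
Under the last assumptions $|\Lambda(x)|\le C\delta^2(x^4+x^6)$, which bounds the error by $O(\delta^4)$.
\end{proof}

Use $S\le(1+o(1))\kappa|b|^2$ in (\ref{gainbound}) and square the bound. We find $\kappa'=(1+o(1))\kappa$ such that $b\cdot\xi\preceq\sqrt{1+\kappa'}\,|b|\sqrt vZ$ for every $b$. By Lemma \ref{compare},
\begin{equation}\label{upper}
\Psi(b)\le G\big(\sqrt{1+\kappa'}\,|b|\big)+\kappa'|b|^2/2 .
\end{equation}

\subsection{The cost}

In the Gaussian game write $|m|^2/2=\max_{r\ge0,|u|=1}(ru\cdot m-r^2/2)$ and maximise over $s$. Discretising $r$ and using concentration gives
\begin{equation}\label{radial}
F(h)=\sup_{r\ge0}\Big\{\E|h+r\sqrt vZ|-\frac{r^2}2+\sqrt\alpha\,Q(r,h)\Big\},
\end{equation}
where, along a further subsequence,
\[
Q(r,h)=\lim_N\frac1{\sqrt{Np}}\,\E\max_{|u|=1}\sum_iY_i(u),
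\]
\[
Y_i(u)=r\omega_i\cdot u+|h_i+r\xi_i\cdot u|-\E|h+r\sqrt vZ| .
\]
At small load $Q$ becomes the ground state energy of a spherical spin glass. The idea of obtaining a second order term from a Gaussian spin glass is familiar from extremal cuts \cite{DMS}.

For $x>0$ define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta-\vartheta=x$. Put
\[
D(q)=(1-q^2)^{-1/2},\qquad q_0=\sin\vartheta,\qquad\widetilde D(q)=D(\max(q,q_0)),
\]
and let $\mathcal E(x)=\int_0^1\widetilde D(q)^{1/2}dq$. Then $x=\int_0^1(\widetilde D-D)\,dq$. Differentiating both integrals with respect to $q_0$ gives
\begin{equation}\label{Eprime}
\mathcal E'(x)=\tfrac12\sqrt{\cos\vartheta}.
\end{equation}
Thus $\mathcal E$ is strictly concave. At $x=\pi$ we have $\cos\vartheta=y_c$.

\begin{lemma}\label{sphere}
Let $\tau$ and $v$ range over a compact subset of $(0,\infty)$.

(i) We have $0\le Q(r,h)\le Cr$. For bounded $r$, $|Q(r,h)-Q(r,h')|\to0$ as $W_2(h,h')\to0$. Both statements are uniform in $\alpha$ and in the fields.

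(ii) Uniformly as $\alpha\to0$,
\begin{equation}\label{smallload}
F_\tau(0)=\rho^2/2+\rho^2\sqrt\alpha\,\mathcal E(\tau^2/\rho^2)+o(\sqrt\alpha).
\end{equation}
\end{lemma}

\begin{proof}
(i) The processes $Y_i$ are independent and centred. Their increments are sub-Gaussian with parameter $Cr|u-u'|$, whatever $h$ is. Dudley's inequality \cite{LT} gives $Q\le Cr$. It also shows that restricting $u$ to an $\eps$-net $\mathcal T$, with $\log|\mathcal T|\le p\log(3/\eps)$, changes $Q$ by at most $Cr\eps\sqrt{\log(3/\eps)}$.

Couple $h_i$ and $h_i'$ optimally. The difference $|h_i+r\xi_i\cdot u|-|h_i'+r\xi_i\cdot u|$ is bounded by $|h_i-h_i'|$. Given the fields, its mean does not depend on $u$. Hoeffding's inequality and a union bound on $\mathcal T$ yield
\[
|Q(r,h)-Q(r,h')|\le C\big(r\eps+W_2(h,h')\big)\sqrt{\log(3/\eps)} .
\]

(ii) By (\ref{radial}), $F(0)=(\rho+\sqrt\alpha\,Q(1,0))^2/2$. So we must show that $Q(1,0)-\rho\,\mathcal E(x)\to0$, where $x=\tau^2/\rho^2$. For $r=1$ and $h=0$, the covariance of $Y_i$ at overlap $q=u\cdot u'$ is $\rho^2(xq+\Gamma(q))$, with
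\[
\Gamma(q)=\sqrt{1-q^2}+q\arcsin q-1,\qquad\Gamma''=D .
\]
Replace the maximum of $Y=\sum_iY_i$ over $\mathcal T$ by $\gamma^{-1}\log\sum_{u\in\mathcal T}e^{\gamma Y(u)}$, with $\gamma=\alpha^{1/3}$. This costs at most $p\log(3/\eps)/\gamma$. Then replace the $Y_i$, one at a time, by Gaussian processes with the same covariance. The third order Taylor remainder at each step is at most
\[
C\gamma^2\,\E\big[\langle|Y_i|^3e^{\gamma|Y_i|}\rangle\langle e^{\gamma|Y_i|}\rangle\big]\le C\gamma^2,
\]
where $\langle\cdot\rangle$ is a probability measure on $\mathcal T$ independent of $Y_i$. After division by $\sqrt{Np}$, the total error is $O(\alpha^{1/6}\log(3/\eps))$. The net estimate of (i) also holds for the Gaussian process.

It remains to find the limit of $p^{-1/2}\E\max$ for the Gaussian process on the unit sphere with covariance $xq+\Gamma(q)$. The power series of $\Gamma$ is even and has nonnegative coefficients. Let $\Gamma_j$ be its truncations. By the Sudakov--Fernique inequality, dropping the tail costs at most $(\Gamma'(1)-\Gamma_j'(1))^{1/2}$. This tends to zero, since $\Gamma'(1)=\pi/2$. By rotation invariance, the term $xq$ acts as an external field of strength $\sqrt x$. The zero temperature Crisanti--Sommers formula \cite{CS,JT} states that the limit for $\Gamma_j$ is
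\[
\inf_\phi\frac12\Big[x\phi(0)+\int_0^1\Big(\Gamma_j''\phi+\frac1\phi\Big)dq\Big],
\]
where $\phi$ ranges over positive, nonincreasing, concave functions on $[0,1]$.

For such $\phi$ we have $x\phi(0)\ge\int(\widetilde D-D)\phi$. So the infimum is at least $\int(\widetilde D-D+\Gamma_j'')^{1/2}$, which increases to $\mathcal E(x)$. Conversely, $\phi=\widetilde D^{-1/2}+\eps$ is admissible and constant on $[0,q_0]$. It gives at most $\mathcal E(x)+C\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{tip}}

\emph{The cases $y=0$ and $y=\infty$.} Take $r=|b|=1$ in Lemma \ref{gain}(ii), with equal coordinates such that $b_\mu^2/(2v\delta)\to45/2$. By (\ref{K}), $K\ge\rho(1+\kappa/4+o(\kappa))$. If $y=0$, then $\sqrt\alpha=o(\kappa)$, so (\ref{region}) holds and the game is crowded. If $y=\infty$, then $c_0/\kappa\to\infty$ in (\ref{cost}). So (\ref{upper}) gives $\Psi(b)\le F(0)-\kappa|b|^2$, and the game is crowd-free by Lemma \ref{reduce}.

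\medskip
\emph{The case $y_c<y<\infty$.} The function $F_\tau(0)$ is convex in $\tau$. Hence the one-sided $\tau$-derivatives in (\ref{smallload}) also converge locally uniformly. By (\ref{Eprime}) and the concavity of $\mathcal E$, for bounded $\lambda^2/\alpha$,
\[
F_{\tau(\lambda)}(0)-F(0)\le\big(\sqrt{y_c}+o(1)\big)\frac{\lambda^2}{2\sqrt\alpha}.
\]
Taking $\lambda=t\sqrt{\alpha/y_c}$ in (\ref{legendre}), we get for $|t|\le4$
\[
G(t)\le F(0)-\big(\sqrt{y/y_c}+o(1)\big)\kappa t^2/2 .
\]
With (\ref{upper}) this gives $\Psi(b)\le F(0)-c\kappa|b|^2$ for $|b|\le3$ and some $c>0$. For $|b|>3$ the same bound follows from (\ref{ball}). Again the game is crowd-free.

\medskip
\emph{The case $0<y<y_c$.} We prove (b), which implies that the game is crowded.

\emph{Step 1: the total weight of the crowds.} By (\ref{legendre}),
\[
H(t):=F_{\tau(\kappa t)}(0)-\frac{\kappa t^2}2=\sup_{t'}\Big\{G(t')+\frac{\kappa t'^2}2-\frac{\kappa(t-t')^2}2\Big\}.
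\]
So $H(t)\ge G(t)+\kappa t^2/2$, and these two functions have the same supremum $H^*$. It is attained in $[0,3]$, because $G$ is even and $G(t)\le F(0)+|t|-t^2/2$. By (\ref{smallload}), uniformly on $[0,3]$,
\[
\frac{H(t)-\rho^2/2}\kappa\to\rho_0^2\sqrt y\,\mathcal E\Big(\pi+\frac{t^2}{y\rho_0^2}\Big)-\frac{t^2}2 .
\]
The limit is strictly concave in $t^2$, with derivative $(\sqrt{\cos\vartheta/y}-1)/2$. Its unique maximiser $t_*$ is determined by $\cos\vartheta=y$, that is
\begin{equation}\label{tstar}
t_*^2=\rho_0^2\Big[\sqrt{1-y^2}-y(\pi+\arccos y)\Big]\in(0,\rho_0^2).
\end{equation}
Thus $t\in[0,3]$ and $H(t)\ge H^*-o(\kappa)$ imply $t\to t_*$.

\emph{Step 2: a lower bound on $\Psi^*$.} Let $t\ge0$ maximise $G(t)+\kappa t^2/2$, so that $t\to t_*$. Let $r$ be optimal in (\ref{radial}) for $h=t\sqrt vZ$, and put $\ell^2=t^2+r^2$. Then
\begin{equation}\label{Gform}
G(t)=\rho^2/2-(\ell-\rho)^2/2+\sqrt\alpha\,Q(r,t\sqrt vZ).
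\end{equation}
Since $G(t)\ge\rho^2/2-O(\kappa)$ and $Q\le C\ell$, we have $\ell\to\rho_0$. So $r^2\to\rho_0^2-t_*^2>0$.

Let $b$ have $\lfloor t^2/m_*^2\rfloor$ equal coordinates and norm $t$. Then $b_\mu^2/(v\ell^2\delta)\to45/2$, and $W_2(b\cdot\xi,t\sqrt vZ)\to0$ by the central limit theorem. Use the same $r$ in (\ref{radial}) for $h=b\cdot\xi$. Lemmas \ref{gain} and \ref{sphere}(i) give
\begin{equation}\label{lower}
\Psi^*\ge\Psi(b)\ge G(t)+\kappa t^2/2-o(\kappa)=H^*-o(\kappa).
\end{equation}

\emph{Step 3: the shape of near-maximisers.} Now let $b$ be any vector with $\Psi(b)\ge\Psi^*-\delta^3$. By (\ref{ball}), $|b|\le3$. Let $r$ be optimal in (\ref{radial}) for $h=b\cdot\xi$, and define $\ell$ and $S$ as in Lemma \ref{gain}. Since $\Psi^*\ge F(0)\ge\rho^2/2$,
\[
\frac{\rho^2}2-\delta^3\le\Psi(b)\le\frac{\rho^2}2-\frac{(\ell-\rho)^2}2+\frac{\rho S}{2\ell}+\sqrt\alpha\,Q(r,b\cdot\xi).
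\]
Here $S\le2\kappa\ell^2$ and $Q\le C\ell$. This forces $\ell\to\rho_0$ and $|S|=O(\kappa)$. By the last assertion of Lemma \ref{gain}(i), it follows that $|b|_\infty\to0$. So $W_2(b\cdot\xi,|b|\sqrt vZ)\to0$, and we may replace $b\cdot\xi$ by $|b|\sqrt vZ$ in $Q$ at a cost $o(\kappa)$. For arbitrary $r$, the right side of (\ref{Gform}) with $t=|b|$ is at most $G(|b|)$. Together with (\ref{lower}) this gives
\[
H^*-o(\kappa)\le G(|b|)+\frac S2+o(\kappa)\le H(|b|)-\frac{\kappa|b|^2-S}2+o(\kappa).
\]
Now $H\le H^*$, and $\kappa|b|^2-S\ge-o(\kappa)$ by Lemma \ref{gain}(i). Therefore
\[
|b|\to t_*,\qquad\sum_\mu b_\mu^2\Big[1-\frac1\kappa J\Big(\frac{b_\mu}{\sqrt v\ell}\Big)\Big]\to0 .
\]
Note that $\frac{45}2v\ell^2\delta\sim m_*^2$. By Lemma \ref{gain}(i), for every fixed $\eps'>0$, the coordinates with $\big||b_\mu|-m_*\big|>\eps'm_*$ contribute $o(1)$ to $|b|^2$. Hence, for every $\eps\in(0,1)$, both counts in (b), computed for the vector $b$, are equal to
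\[
\frac{t_*^2+o(1)}{m_*^2}=\frac{n(y)+o(1)}\delta .
\]
By Lemma \ref{reduce}, typical states are within $\delta^3=o(m_*)$ of such a vector in the supremum norm. So the same counts hold for $m$. \qed

\section{Conclusions and discussion}

Whether the majority game has an equilibrium retrieval phase is decided at vanishing load and temperature. If no combination of patterns beats the Gaussian in mean absolute value there, then none does so at any load or temperature, and the free energy is universal. The reason is Theorem \ref{mix}. From the point of view of one agent, temperature and replica symmetry breaking only make the variance of the Gaussian noise random.

That theorem does not depend on the game. Inequality (\ref{order}) holds for every trial function in the Ising Parisi formula. It therefore orders the free energies of any model with i.i.d.\ random fields to which that formula applies, including the Sherrington--Kirkpatrick model.

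In the binary game, the equilibrium retrieval phase ends by fragmentation. As $g\uparrow2/3$ with $\alpha/\alpha_c$ fixed in $(0,1)$, the best Nash equilibria contain of order $\delta^{-1}$ crowds, each with an excess of about $N\sqrt{5\delta/\pi}$ agents. To leading order, raising the load reduces the number of crowds and leaves their size unchanged.

All these results concern Gibbs states and states of nearly maximal potential. They do not exclude crowded stationary states of lower potential, such as those seen in the simulations of \cite{KM} when agents neglect their own impact. They also do not determine which state the learning dynamics selects, or the limit of metastability. For $\tau=0$ and $\beta=\infty$, we have proved that $K=\rho$ implies universality of the ground state energy, but not the absence of crowds.

\end{document}
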